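\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{prop}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Proposal Bound for\\ Nonsymmetric Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonsymmetric determinantal point process (NDPP) draws a set of items with probability proportional to a principal minor of a kernel $L$. Han, Gartrell, Gillenwater, Dohmatob and Karbasi showed that each such minor is at most the corresponding minor of an explicit symmetric kernel $\Lhat$, which makes exact rejection sampling possible. Their proof classifies, groups and counts the terms of a double sum. We give a proof that needs only one Cauchy--Binet expansion and the triangle inequality for complex numbers: over $\mathbb{C}$, the two minors are sums of the same terms, up to factors of modulus one. The equality clause of their theorem is the case in which the sum has one term. We also determine exactly which rank-deficient kernels satisfy that clause.
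\end{abstract}

\section{Introduction}

A determinantal point process (DPP) with kernel $L\in\mathbb{R}^{M\times M}$ selects a subset $Y$ of $M$ items with probability proportional to $\det(L_Y)$. Symmetric kernels make items repel, while nonsymmetric DPPs (NDPPs) can also express attraction \citep{gartrell2019}. Fast samplers such as that of \citet{gillenwater2019} require symmetry. To use them for NDPPs, \citet{han2022a} construct a symmetric proposal kernel $\Lhat$. Their main theorem, on which the correctness of their rejection sampler rests, says that $\det(L_Y)\le\det(\Lhat_Y)$ for all $Y$, with equality when $|Y|$ reaches the rank of the kernel.

The purpose of this paper is to prove that theorem more simply. Table~\ref{tab:proofs} compares our argument with the original one and with a standard argument from matrix analysis. We do the following:
\begin{itemize}
\item A short proof (Section~\ref{sec:bound}): We write $\Lhat=UU^*$ and $L=U\diag(\theta)U^*$ with $\theta_s\in\{1,\ii,-\ii\}$. Both parts of the theorem can then be read off from one expansion. No orthogonality between the symmetric and skew-symmetric parts is assumed, and singular minors need no separate treatment.
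\item The scope of the equality clause (Section~\ref{sec:equality}): The original proof takes $L$ to have the largest rank that its parameterization allows. We show that the clause can fail at smaller ranks, and that our proof covers every kernel for which it is true.
\end{itemize}
For completeness, Section~\ref{sec:rate} recovers the known rejection rate from the same factorization.

\begin{table}[t]
\caption{Steps used in three proofs of the proposal bound, once $\Lhat$ has been defined. The first two proofs are described in Section~\ref{sec:related}.}
\label{tab:proofs}
\medskip
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.51\textwidth}p{0.19\textwidth}}
\toprule
\textbf{Proof} & \textbf{Inequality} & \textbf{Equality clause}\\
\midrule
\citet{han2022a} & Cauchy--Binet over pairs of index sets; classification of nonzero minors; grouping; rearrangement inequality; a count by two binomial identities & One-term case\\
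Block matrices & Polar decomposition; positivity of a block matrix; Schur complement; singular value bound; a limit for singular minors & Separate argument\\
This paper & Cauchy--Binet over single index sets; scalar triangle inequality & One-term case\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\textbf{Notation.} Let $[M]=\{1,\dots,M\}$ and $\ii=\sqrt{-1}$. A bar denotes complex conjugation and a star the conjugate transpose. The submatrix of $P$ with rows $Y$ and columns $E$ is $P_{Y,E}$, a colon stands for all rows or columns, and $P_Y=P_{Y,Y}$. Empty products and determinants equal $1$.

\medskip\noindent
\textbf{Kernels.} We work with the kernels of \citet{gartrell2021},
\[
L=VV^\top+A,\qquad A=B(D-D^\top)B^\top,\qquad V,B\in\mathbb{R}^{M\times K},\quad D\in\mathbb{R}^{K\times K}.
\]
A real skew-symmetric matrix $A$ has even rank $2m$ and a Youla decomposition \citep{youla1961}: there are real orthonormal vectors $a_1,b_1,\dots,a_m,b_m$ and numbers $\sigma_j>0$ with $A=\sum_j\sigma_j(a_jb_j^\top-b_ja_j^\top)$. \citet{han2022a} define the proposal kernel $\Lhat$ from this decomposition. Written out, the two kernels are
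\begin{equation}\label{eq:kernels}
L=VV^\top+\sum_{j=1}^m\sigma_j\big(a_jb_j^\top-b_ja_j^\top\big),\qquad
\Lhat=VV^\top+\sum_{j=1}^m\sigma_j\big(a_ja_j^\top+b_jb_j^\top\big).
\end{equation}
Throughout, we put $r:=\rank V+\rank A$, so that $\rank L\le r\le 2K$.

\medskip\noindent
\textbf{The Cauchy--Binet formula.} For $P\in\mathbb{C}^{k\times r}$ and $Q\in\mathbb{C}^{r\times k}$,
\begin{equation}\label{eq:cb}
\det(PQ)=\sum_{E\subseteq[r],\,|E|=k}\det(P_{:,E})\det(Q_{E,:}),
\end{equation}
where the sum is empty if $k>r$ \citep[Section 0.8.7]{horn2013}. Starting from \eqref{eq:kernels}, this is the only result that our proof of the bound cites.

\subsection{Related Work}\label{sec:related}

\textbf{Sampling.} The closest work is the original proof \citep[Theorem 1 and Appendix E.1]{han2022a}. It factors $L=ZXZ^\top$ over the reals, with $2\times2$ skew-symmetric blocks in $X$. Since $X$ is not diagonal, \eqref{eq:cb} yields a sum over pairs of index sets, whose cross terms can have either sign. Most of the proof consists of two claims that control these terms. \citet[Theorem 1]{han2022b} later extended the inequality to kernels multiplied on both sides by a feature matrix, for use in a Markov chain sampler.

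\medskip\noindent
\textbf{Determinantal inequalities.} The inequality can also be obtained from the classical Cauchy--Schwarz inequalities for determinants \citep{seiler1975,lieb1976}; see \citet{sababheh2023} for a recent treatment. Indeed, $\Lhat=VV^\top+|A|$, where $|A|=(A^\top A)^{1/2}=|A^\top|$. The polar decomposition shows that $\left[\begin{smallmatrix}|A|&A\\A^\top&|A|\end{smallmatrix}\right]$ is positive semidefinite, and this persists on adding $VV^\top$ to each block and restricting to $Y$. A Schur complement argument then shows that $\Lhat_Y^{-1/2}L_Y\Lhat_Y^{-1/2}$ has singular values at most $1$, and a limit handles singular $\Lhat_Y$. The three lemmas required are collected in \citet[Lemmas 2.1--2.3]{alakhrass2026}. Our proof uses none of them, nor any other matrix inequality.

\medskip\noindent
\textbf{Sources of our argument.} Both of our ingredients are standard. The complex eigenvectors of $A$ appear in \citet[Appendix D]{han2022a}, where they serve to compute the real Youla decomposition. The Cauchy--Binet expansion of a weighted sum of rank-one matrices underlies the description of a symmetric DPP as a mixture of elementary DPPs \citep{hough2006,kulesza2012}. What we add is the observation that expanding in the complex eigenvectors produces no cross terms.

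\section{Analysis of the Proposal DPP}

The sampler of \citet{han2022a} draws $Y$ from the DPP with kernel $\Lhat$ and keeps it with probability $\det(L_Y)/\det(\Lhat_Y)$. We first show that this ratio is at most one. We then examine the equality clause and the number of draws needed.

\subsection{Complex Factorization of the Kernels}\label{sec:bound}

The passage from $L$ to $\Lhat$ replaces each block $\left[\begin{smallmatrix}0&\sigma\\-\sigma&0\end{smallmatrix}\right]$ by $\left[\begin{smallmatrix}\sigma&0\\0&\sigma\end{smallmatrix}\right]$. In the basis $(1,\pm\ii)/\sqrt2$, these blocks become $\diag(\ii\sigma,-\ii\sigma)$ and $\diag(\sigma,\sigma)$. Thus $\Lhat$ is obtained from $L$ by discarding phases, and the bound is an instance of the triangle inequality.

\begin{restatable}{theorem}{proposalbound}\label{thm:bound}
The kernels in \eqref{eq:kernels} satisfy $|\det(L_Y)|\le\det(\Lhat_Y)$ for all $Y\subseteq[M]$. If $|Y|\ge r$, and in particular if $|Y|=2K$, then $\det(L_Y)=\det(\Lhat_Y)$.
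\end{restatable}

\noindent\textit{Proof sketch}: In the complex basis, $\Lhat=UU^*$ and $L=U\diag(\theta)U^*$, where $U$ has $r$ columns and the entries of $\theta$ have modulus $1$ and product $1$. By \eqref{eq:cb}, $\det(\Lhat_Y)$ is a sum of nonnegative terms, and $\det(L_Y)$ is the same sum with a phase on each term. For $|Y|=r$ there is one term, and its phase is $1$. Appendix~\ref{app:bound} gives the complete proof.

\medskip
The expansion is valid for any matrix $U$. Replacing $U$ by $FU$, for a real matrix $F$ with $M$ columns, gives $\det([FLF^\top]_Y)\le\det([F\Lhat F^\top]_Y)$. This is the inequality of \citet[Theorem 1]{han2022b}.

\subsection{Equality at the Rank of the Kernel}\label{sec:equality}

\citet{han2022a} state their equality clause for $|Y|=\rank L$, and their proof identifies this rank with $2K$. Theorem~\ref{thm:bound} contains that case, and gives the clause more generally whenever $\rank L=r$.

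Some condition on the rank is necessary. Let $V=B$ consist of the first two coordinate vectors, and take $D=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and $Y=\{1,2\}$. Then $|Y|=\rank L=2$, but
\[
\det(L_Y)=\det\begin{bmatrix}1&1\\-1&1\end{bmatrix}=2,\qquad
\det(\Lhat_Y)=\det\begin{bmatrix}2&0\\0&2\end{bmatrix}=4.
\]
The sampler is unaffected, because it relies only on the inequality. The next result, which is not needed for Theorem~\ref{thm:bound}, shows that the clause fails for every kernel that the theorem leaves out.

\begin{restatable}{prop}{strictness}\label{prop:strict}
If $\rank L<r$, then $\det(L_Y)<\det(\Lhat_Y)$ for some $Y\subseteq[M]$ with $|Y|=\rank L$.
\end{restatable}

\noindent\textit{Proof sketch}: The columns of $U$ are now dependent, and a dependence must involve two different phases. Exchanging one column for another gives two nonzero terms with different phases, so the triangle inequality is strict. See Appendix~\ref{app:strict} for the details.

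\subsection{Expected Number of Proposals}\label{sec:rate}

The principal minors of $L$ sum to $\det(L+I)$, and likewise for $\Lhat$. The sampler therefore makes $\det(\Lhat+I)/\det(L+I)$ proposals on average. The following is Theorem 2 of \citet{han2022a}, who take $m=K/2$.

\begin{restatable}{theorem}{rejectionrate}\label{thm:rate}
Suppose that $V^\top B=0$ and $m\ge1$, and let $\omega\in(0,1]$ be the mean of the $m$ numbers $2\sigma_j/(1+\sigma_j^2)$. Then
\[
\frac{\det(\Lhat+I)}{\det(L+I)}=\prod_{j=1}^m\Big(1+\frac{2\sigma_j}{1+\sigma_j^2}\Big)\le(1+\omega)^m.
\]
\end{restatable}

\noindent\textit{Proof sketch}: The two spectra differ only in that each pair $\pm\ii\sigma_j$ becomes $\sigma_j,\sigma_j$. This is essentially the original calculation, and Appendix~\ref{app:rate} records it in our notation.

\section{Conclusion}

Over the complex numbers, an NDPP kernel and its proposal kernel are sums of the same rank-one matrices up to phases. The proposal bound and its equality clause follow by expanding one determinant. The expansion also expresses the gap $\det(\Lhat_Y)-\det(L_Y)$ as a sum of nonnegative terms, given in \eqref{eq:gap}. We leave open whether this formula gives useful rejection rates for non-orthogonal kernels.

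\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\proposalbound*

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Only $VV^\top$ enters \eqref{eq:kernels}, so we may take $V$ to have exactly $\rank V$ columns. Put $w_j=\sqrt{\sigma_j/2}\,(a_j+\ii b_j)$. Multiplying out gives
\[
w_jw_j^*+\bar w_j\bar w_j^*=\sigma_j\big(a_ja_j^\top+b_jb_j^\top\big),\qquad
\ii\,w_jw_j^*-\ii\,\bar w_j\bar w_j^*=\sigma_j\big(a_jb_j^\top-b_ja_j^\top\big).
\]
Hence $\Lhat=UU^*$ and $L=U\diag(\theta)U^*$, where
\[
U=[\,V,\,w_1,\bar w_1,\dots,w_m,\bar w_m\,]\in\mathbb{C}^{M\times r},\qquad
\theta=(1,\dots,1,\ \ii,-\ii,\dots,\ii,-\ii).
\]
Write $\theta_E=\prod_{s\in E}\theta_s$. By \eqref{eq:cb}, summing over $E\subseteq[r]$ with $|E|=|Y|$,
\begin{equation}\label{eq:expansion}
\det(L_Y)=\sum_E\theta_E\,|\det(U_{Y,E})|^2,\qquad
\det(\Lhat_Y)=\sum_E|\det(U_{Y,E})|^2.
\end{equation}
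Since $|\theta_E|=1$, the triangle inequality gives $|\det(L_Y)|\le\det(\Lhat_Y)$. If $|Y|\ge r$, the only possible term is $E=[r]$, and $\theta_{[r]}=(\ii\cdot(-\ii))^m=1$, so the two sums agree.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:strict}}\label{app:strict}

\strictness*

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Keep $V$, $U$ and $\theta$ as in Appendix~\ref{app:bound}, and let $k=\rank L$. Taking real parts in \eqref{eq:expansion} gives
\begin{equation}\label{eq:gap}
\det(\Lhat_Y)-\det(L_Y)=\sum_{|E|=|Y|}\big(1-\operatorname{Re}\theta_E\big)\,|\det(U_{Y,E})|^2.
\end{equation}
All terms are nonnegative, so it suffices to find $Y$ and $E$ of size $k$ with $\det(U_{Y,E})\ne0$ and $\theta_E\ne1$.

For real $x$ we have $x^\top Lx=\|V^\top x\|^2$. Thus $Lx=0$ if and only if $V^\top x=0$ and $Ax=0$, that is, if and only if $x$ is orthogonal to the columns of $[V,a_1,b_1,\dots,a_m,b_m]$. This matrix therefore has rank $k$. So does $U$, which has the same column space over $\mathbb{C}$. Let $Y$ index $k$ independent rows of $U$. Then $U_{Y,:}$ and $U$ have the same null space, so $\det(U_{Y,E})\neq0$ whenever $E$ indexes a basis of the column space of $U$.

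Since $k<r$, some $C\subseteq[r]$ indexes a minimal dependent set of columns. The columns of $V$ are independent, as are the $w_j$, and as are the $\bar w_j$. Hence $C$ contains indices $s,t$ with $\theta_s\ne\theta_t$. Extend $C\setminus\{s\}$ to a set $E$ that indexes a basis; necessarily $s\notin E$. By minimality, column $t$ is a combination of the columns in $C\setminus\{t\}$, so $E'=(E\setminus\{t\})\cup\{s\}$ also indexes a basis. Since $\theta_{E'}/\theta_E=\theta_s/\theta_t\ne1$, at least one of $E$ and $E'$ is as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\rejectionrate*

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The $2m$ vectors $w_j,\bar w_j$ of Appendix~\ref{app:bound} are mutually orthogonal, with $\|w_j\|^2=\sigma_j$. They lie in the complex column space of $A$, hence in that of $B$, and so are orthogonal to the columns of $V$. It follows that $w_j$ and $\bar w_j$ are eigenvectors of $L=U\diag(\theta)U^*$ with eigenvalues $\ii\sigma_j$ and $-\ii\sigma_j$, and of $\Lhat=UU^*$ with eigenvalue $\sigma_j$. Both kernels preserve the orthogonal complement of these vectors and act on it as $VV^\top$. That subspace contributes the same positive factor to both determinants, which leaves
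\[
\frac{\det(\Lhat+I)}{\det(L+I)}
=\prod_{j=1}^m\frac{(1+\sigma_j)^2}{(1+\ii\sigma_j)(1-\ii\sigma_j)}
=\prod_{j=1}^m\Big(1+\frac{2\sigma_j}{1+\sigma_j^2}\Big).
\]
By the inequality of arithmetic and geometric means, this product is at most $(1+\omega)^m$.
\end{proof}

\end{document}
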